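\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Keeping Servers in Reserve: A Nested Square-Root Law for the Age of Information under Highly Variable Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how far waiting before serving can reduce the Age of Information (AoI) when service times are highly variable, and what the reduction costs in peak AoI. We consider Poisson arrivals of rate $\lambda$ and $c$ identical non-preemptive servers whose service times are i.i.d.\ and positive, with finite mean $m$ and tail $\bar F$. We define a number $\Theta_c$ through $c$ nested square roots of integrals of $\bar F$. When it is finite, the minimum average AoI over all causal policies lies between $\Theta_c-4(m^2\Theta_c)^{1/3}$ and $\Theta_c+m+1/\lambda$. An explicit waiting policy meets the upper bound, so it is asymptotically optimal as $\Theta_c/(m+1/\lambda)\to\infty$, uniformly in $c$ and in the service distribution. Finite average AoI is achievable if and only if $\int_0^\infty x\bar F(x)^{2-2^{1-c}}dx<\infty$. For a power tail of index $\alpha>1$ this means $c>\log_2\frac{\alpha}{\alpha-1}$, whereas zero or bounded waiting requires $c>\frac{1}{\alpha-1}$. Finally, for fixed $c$ and $m+1/\lambda\ll P\le\Theta_c<\infty$, the minimum average AoI subject to average peak AoI at most $P$ is $(1+o(1))(P+\Theta_c^2/P)/2$.
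\end{abstract}

\section{Introduction}

Age of Information (AoI) is the time since the freshest update held by a receiver was generated \cite{kaul,survey}. A transmitter that cannot interrupt a service can still control AoI by discarding old packets \cite{costa} and by staying idle on purpose \cite{lazy,sun}. Parallel servers with exponential service times are analyzed in \cite{kam,parallel,akar}. Heavy-tailed service is studied with preemption or infinitely many servers in \cite{talak}, and optimal preemption of a single server is studied in \cite{li1,li2}.

Our starting point is the work of Zou, Ozel and Subramaniam \cite{zou}. They add deterministic waiting periods to the M/GI/1/1 and M/GI/1/$2^*$ queues and compute average AoI and average peak AoI. Their numerical results show that waiting helps most under heavy-tailed service and that it raises peak AoI. This leads to two questions. How much can the best waiting policy gain? How much peak AoI must any policy give up for that gain? We study both for an arbitrary number $c$ of non-preemptive servers. With several servers, waiting has a new purpose: it keeps the remaining servers available while others are held by long services.

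Among earlier works, \cite{sun} finds the optimal waiting policy for one server when updates are generated at will. For several servers, \cite{bedewy} proves that a work-conserving policy is within a constant gap of optimal if service times are New Better than Used, an assumption that excludes heavy tails. The dispatching problem behind our analysis is due to Osuna and Newell \cite{osuna}. They formulate a dynamic program for any number of vehicles, and analyze it for one vehicle and for two vehicles with nearly constant trip times. Our thresholds have the form of Newell's square-root dispatching rule \cite{newell}. The new element is that the cost of a dispatch is itself the value of a problem with one server fewer, and that the resulting recursion can be compared with the true optimum with errors that do not grow with $c$. That extra servers can weaken moment conditions is known for delay in first come first serve queues \cite{sw}.

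We obtain three main results for Poisson arrivals and i.i.d.\ positive service times of finite mean $m$. First, the minimum average AoI equals the explicit number $\Theta_c$ in (\ref{eq:theta}), up to an error of at most $\max\{4(m^2\Theta_c)^{1/3},\,m+1/\lambda\}$ (Theorem~\ref{th:opt}). Second, for fixed $c$ and peak constraints $m+1/\lambda\ll P\le\Theta_c<\infty$, the optimal tradeoff is asymptotically the curve $(P+\Theta_c^2/P)/2$ (Theorem~\ref{th:trade}). The tradeoff seen in \cite{zou} therefore binds every non-preemptive policy, and the service distribution enters it through one number. Third, we give a necessary and sufficient condition for finite average AoI (Theorem~\ref{th:size}). For power tails, the critical index is $1+1/(2^c-1)$, while every policy with bounded waiting needs an index above $1+1/c$ (Theorem~\ref{th:bounded}).

The bounds are sharp to first order when $\Theta_c\gg m+1/\lambda$. Outside this regime we do not identify the optimum, but our policy still achieves at most three times the optimum plus $10m$.

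\section{The Model}

Updates arrive at a transmitter as a Poisson process of rate $\lambda$ and are time stamped on arrival. There are $c\ge1$ identical servers. Service times are i.i.d.\ copies of $S>0$, independent of the arrivals. We write
\[
\bar F(x)=\Pr[S>x],\qquad m=\E[S]<\infty,\qquad \beta=m+1/\lambda .
\]
A policy decides causally when to start a service and which packet to send. It may store, discard or repeat packets, and it may randomize. It cannot interrupt or cancel a service, and it learns a service time only when that service ends.

The AoI is $\Delta(t)=t-u(t)$, where $u(t)$ is the largest time stamp delivered by time $t$ and $u(0)=0$. A peak is the value of $\Delta$ just before a downward jump. The average AoI and average peak AoI are
\[
\bar\Delta=\limsup_{T\to\infty}\frac1T\,\E\int_0^T\Delta(t)\,dt,\qquad
\bar P=\limsup_{T\to\infty}\frac{\E[\text{sum of the peaks in }[0,T]]}{\E[\text{number of peaks in }[0,T]]},
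\]
with $0/0=\infty$. We let $\Delta_c^*$ be the infimum of $\bar\Delta$ over all policies.

\subsection{Nested Waiting Policy}

A \emph{weight} is a nonincreasing right-continuous function $G:[0,\infty)\to[0,\infty)$. We write $G_x(t)=G(x+t)$. Integrals without limits are over $[0,\infty)$. Define, with values in $[0,\infty]$,
\begin{align}
\Phi_0(G)&=\int tG(t)\,dt,\qquad
\Phi_k(G)=\int\sqrt{2G(x)\,\Phi_{k-1}(G_x\bar F)}\,dx,\nonumber\\
\Theta_c&=\sqrt{2\,\Phi_{c-1}(\bar F)}.\label{eq:theta}
\end{align}
By induction on $k$, the functional $\Phi_k$ is monotone, $\Phi_k(pG)=p\,\Phi_k(G)$ for $p>0$, and $\Phi_k(G^{(n)})\uparrow\Phi_k(G)$ whenever $G^{(n)}\uparrow G$ pointwise. The number $\Theta_c$ is positive and scales linearly with the unit of time.

Let service $j$ occupy $[t_j,t_j+S_j)$, and put $t_0=0$. A nonempty set $J$ of services is \emph{in progress} at time $t$ if all its members are. For such a set, define
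\begin{equation}\label{eq:thr}
G^{J,t}(v)=\prod_{i\in J}\frac{\bar F(t-t_i+v)}{\bar F(t-t_i)},\qquad
a_J(t)=\sqrt{2\,\Phi_{c-|J|-1}(G^{J,t}\bar F)}\quad\text{if }|J|<c,
\end{equation}
and put $a_J(t)=\infty$ if $|J|=c$.

The \emph{nested waiting policy} with parameter $\tau>0$ makes start $j+1$ at the first time $t$ such that
\begin{equation}\label{eq:rule}
t-t_j\ge\tau\quad\text{and}\quad t-t_j\ge a_J(t)\ \text{ for every } J\subseteq\{1,\dots,j\}\text{ in progress at }t .
\end{equation}
Such a first time exists because all services end and the thresholds are right-continuous. One buffer space holds the latest unsent packet, and each start takes that packet. If the buffer is empty, the policy blocks an idle server for an independently drawn copy of $S$ and treats this as a service. The start times are therefore independent of the arrivals.

For example, $\Theta_1=\sqrt{\E[S^2]}$. For $c=2$, when one server has been busy for time $x$, the threshold for using the other is
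\[
a(x)=\E\big[\min(S,S'-x)^2\,\big|\,S'>x\big]^{1/2},
\]
where $S'$ is an independent copy of $S$. In this case $\Theta_2^2=2\int\bar F(x)a(x)\,dx$.

\subsection{Reduced Dispatching Model}

A \emph{$k$-server schedule} is a measurable rule that generates start times $0\le t_1\le t_2\le\dots\le\infty$ and never has more than $k$ services in progress. Its decision at time $t$ may use the earlier starts, the completions up to $t$, and a random \emph{seed} independent of $S_1,S_2,\dots$. Every policy gives a $c$-server schedule if we put the whole arrival process in the seed.

Let $\mathcal F_j$ be generated by the seed and $S_1,\dots,S_{j-1}$. Then $t_j$ is $\mathcal F_j$-measurable and $S_j$ is independent of $\mathcal F_j$. The number $n(T)$ of starts in $[0,T]$ has finite mean, because $\sum_{j\le n(T)}\min(S_j,1)\le k(T+1)$.

Let $\delta(t)$ be the time since the latest start, with $\delta(t)=t$ before the first start. A packet is generated before its service starts, so
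\begin{equation}\label{eq:dom}
\Delta(t)\ge\delta(t).
\end{equation}
For a weight $G$, define
\[
V_k(G)=\inf\ \E\int G(t)\delta(t)\,dt,
\]
where the infimum is over $k$-server schedules. Like $\Phi_k$, this functional is monotone and positively homogeneous. Also $V_0=\Phi_0$.

To \emph{freeze} service $j$ means to run the same rule with $S_j$ replaced by $\infty$. (Once a frozen service outlasts the support of $S$, we make no further starts.) The frozen run is independent of $S_j$ and agrees with the true run before time $t_j+S_j$. Let $\delta^{(j)}$ denote $\delta$ in the frozen run.

\begin{Lemma}\label{lm:freeze}
Consider a $k$-server schedule with $k\ge1$. Let the weight $G$ and the number $\rho\ge0$ be $\mathcal F_j$-measurable. On $\{t_j<\infty\}$,
\[
\E\Big[\int G(v)\,\delta^{(j)}(t_j+\rho+v)\,dv\ \Big|\ \mathcal F_j\Big]\ge V_{k-1}(G).
\]
In particular, $\E\big[\int_{t_j}^{t_j+S_j}G(x)\delta(x)\,dx\mid\mathcal F_j\big]\ge V_{k-1}(G_{t_j}\bar F)$.
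\end{Lemma}

\begin{IEEEproof}
Condition on $\mathcal F_j$. In the frozen run, take the services of index above $j$ that start at or after $t_j+\rho$, and add all earlier service times to the seed. Whether a service is taken is determined before its duration is drawn, so the durations taken are i.i.d.\ and independent of this seed. One server is frozen, so these services form a $(k-1)$-server schedule with time origin $t_j+\rho$. Its $\delta$ at time $v$ is at most $\delta^{(j)}(t_j+\rho+v)$. This proves the first claim. For the second, replace $\delta$ by $\delta^{(j)}$, average over $S_j$, and use the first claim with $\rho=0$.
\end{IEEEproof}

\section{Average AoI and Average Peak AoI with Nested Waiting}

In this section, we prove the following guarantee.

\begin{Theorem}\label{th:ach}
Suppose $\Theta_c<\infty$. For every $\tau>0$, the nested waiting policy has
\[
\bar\Delta\le\frac12\Big(\tau+\frac{\Theta_c^2}{\tau}\Big)+\beta .
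\]
If $\tau\ge2\beta$, it also has $\bar P\le\tau+6\beta$.
\end{Theorem}

\subsection{Average AoI}

We give each set of overlapping services a credit, which pays for the waiting that the set causes and for the credits of its extensions. Let $J$ be a set of indices with $1\le|J|\le c$ and largest element $j$. Let $I_J$ be the interval on which $J$ is in progress. If $I_J$ is nonempty, it begins at $t_j$, and we set $C_J=\Phi_{c-|J|}(G^{J,t_j})$. Otherwise we set $C_J=0$. By (\ref{eq:theta}) and (\ref{eq:thr}),
\begin{equation}\label{eq:credit}
C_{\{j\}}=\Theta_c^2/2,\qquad C_{J\cup\{l\}}=a_J(t_l)^2/2\quad\text{if }l>j\text{ and }t_l\in I_J .
\end{equation}
Sets with more than $c$ elements have credit zero.

\begin{Lemma}\label{lm:credit}
For every such $J$,
\[
\E\Big[\mathbf 1_{\{t_{\min J}\le T\}}\Big(\int_{I_J}\min(\delta,a_J)\,dt+\sum_{l>j}C_{J\cup\{l\}}\Big)\Big]\le\E\big[\mathbf 1_{\{t_{\min J}\le T\}}\,C_J\big].
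\]
\end{Lemma}

\begin{IEEEproof}
Freeze all services in $J$ and condition on the frozen run, which determines the indicator. Start times below refer to this run. If $t_j=\infty$, both sides vanish. Otherwise, $J$ is in progress at $t_j+v$ in the true run with conditional probability
\[
G(v)=\prod_{i\in J}\bar F(t_j-t_i+v),
\]
and on that event the two runs agree up to $t_j+v$. Put $k=c-|J|$. By homogeneity, the conditional mean of $C_J$ is $\Phi_k(G)$.

If $k=0$, no further service starts in $I_J$. The conditional mean of the left side is then $\int vG(v)\,dv=\Phi_0(G)$.

Let $k\ge1$, and put $K(v)=\Phi_{k-1}(G_v\bar F)$. We consider only $v$ with $G(v)>0$. There $a_J(t_j+v)$ equals $a(v):=\sqrt{2K(v)/G(v)}$. Let $0=v_0<v_1<\cdots$ be the start times of the frozen run, measured from $t_j$, and let $d(v)$ be the time since the latest of them. By (\ref{eq:credit}), the conditional mean of the left side is
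\[
\int G\min(d,a)\,dv+\sum_{l\ge1}K(v_l).
\]
Since $\Phi_k(G)=\int Ga$ and $a=\min(d,a)+(a-d)^+$, it suffices to show
\begin{equation}\label{eq:onegap}
K(v_l)\le\int_{v_{l-1}}^{v_l}G\,(a-d)^+\,dv .
\end{equation}
Let $Z(v)=\int_{v_{l-1}}^v\sqrt G$. As $G$ is nonincreasing, $Z(v)\ge(v-v_{l-1})\sqrt{G(v)}$. Rule (\ref{eq:rule}) then gives $Z(v_l)\ge\sqrt{2K(v_l)}$. As $K$ is also nonincreasing, on $[v_{l-1},v_l)$ we have
\[
G(a-d)^+=\sqrt G\,\big(\sqrt{2K}-d\sqrt G\big)^+\ge\sqrt G\,\big(\sqrt{2K(v_l)}-Z\big)^+ .
\]
With $Z$ as the variable of integration, the last expression integrates to $K(v_l)$. This proves (\ref{eq:onegap}).
\end{IEEEproof}

Starts are at least $\tau$ apart, so $n(T)\le T/\tau$. The singletons started by time $T$ thus have total credit at most $T\Theta_c^2/(2\tau)$. Sum Lemma~\ref{lm:credit} over the sets of size $1,2,\dots,c$ in turn. The credits of the larger sets have finite mean and telescope, which gives
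\[
\E\sum_{J:\,t_{\min J}\le T}\int_{I_J}\min(\delta,a_J)\,dt\le\frac{T\Theta_c^2}{2\tau}.
\]
By (\ref{eq:rule}), at every time either $\delta<\tau$, or $\delta<a_J$ for some $J$ in progress. The times with $\delta<\tau$ contribute at most $(n(T)+1)\tau^2/2$ to $\int_0^T\delta$. Hence
\begin{equation}\label{eq:deltaub}
\E\int_0^T\delta\,dt\le\frac T2\Big(\tau+\frac{\Theta_c^2}{\tau}\Big)+\frac{\tau^2}{2}.
\end{equation}

To pass from $\delta$ to $\Delta$, we divide the area under the AoI curve by generation time, in the spirit of the indexing by incoming packets in \cite{zou}. Let $\Lambda(s)$ be the first time at which the receiver holds a packet generated after $s$. Then
\[
\int_0^T\Delta(t)\,dt=\int_0^T\big(\min(\Lambda(s),T)-s\big)\,ds .
\]
For $x\le T$, let $r(x)$ be the time from $x$ to the first start at or after $x$, or to $T$ if that is sooner. Put $r(x)=0$ for $x>T$. Then $\int r=\int_0^T\delta$.

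Let $s+X_s$ be the first arrival after $s$. The first start at or after this arrival carries a packet generated after $s$. Its service time $S^{(s)}$ has mean $m$, and
\[
\min(\Lambda(s),T)-s\le X_s+r(s+X_s)+S^{(s)} .
\]
The variable $X_s$ is exponential with rate $\lambda$ and independent of $r$, so $\int_0^T\E\,r(s+X_s)\,ds\le\E\int r$. Therefore $\E\int_0^T\Delta\le\beta T+\E\int_0^T\delta$. With (\ref{eq:deltaub}), this proves the first part of Theorem~\ref{th:ach}.

\subsection{Average Peak AoI}

Write $n=\E[n(T)]$. Whenever $\delta\ge\tau$, some server is busy. Thus $T\le(n(T)+1)\tau+\sum_{j\le n(T)}S_j$, and so $T\le(\tau+m)n+\tau$.

Each peak is the system time of the delivered packet plus the increase in $u$. These increases sum to at most $T$. The system time is at most the service time plus the time from the latest arrival to the start, which together have mean at most $\beta$ per start. The expected sum of the peaks in $[0,T]$ is therefore at most $T+\beta n$.

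Start $j$ produces a peak if there is an arrival in $(t_j-\tau,t_j]$ and $S_j<\tau$. Given $t_j$, this has probability at least $1-e^{-\lambda\tau}-m/\tau\ge1-\beta/\tau$. At most one such service starts by $T$ and ends after $T$. The expected number of peaks is thus at least $(1-\beta/\tau)n-1$. For $\tau\ge2\beta$, we obtain
\[
\bar P\le\frac{\tau+2\beta}{1-\beta/\tau}=\tau+\frac{3\beta\tau}{\tau-\beta}\le\tau+6\beta .
\]
This completes the proof of Theorem~\ref{th:ach}.

\section{Average AoI and Average Peak AoI for Arbitrary Policies}

In this section, we prove matching lower bounds. In all proofs we choose the unit of time so that $m=1$.

Call the first service a \emph{leader}. When a leader ends, the first service that starts at or after that moment is the next leader. Leaders occupy disjoint intervals, every start lies in one of these intervals, and the event that $j$ is a leader belongs to $\mathcal F_j$.

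Let $\mathcal J$ be either the set of leaders started in $[0,T]$ or the set of all services started in $[0,T]$. Let $U$ be the part of $[0,T]$ not covered by these services. It consists of at most $|\mathcal J|+1$ intervals without starts, and its expected length is at least $T-\E|\mathcal J|$. An interval of length $y$ contributes at least $y^2/2\ge zy-z^2/2$ to $\int\delta$. Hence, for all $z\ge0$,
\begin{equation}\label{eq:gaps}
\E\int_U\delta\,dt\ge zT-\frac{z^2}{2}-\Big(z+\frac{z^2}{2}\Big)\E|\mathcal J| .
\end{equation}

\subsection{Average AoI}

Put $\|G\|=\max\{G(0),\int G\}$. The next lemma, proved in Appendix~\ref{app:value}, compares the true optimum with our recursion. Its constants do not depend on $k$.

\begin{Lemma}\label{lm:value}
Let $m=1$, $0<\epsilon<1$ and $D=\epsilon^{-2}+6$. For every $k\ge0$ and every weight with $\|G\|<\infty$,
\[
V_k(G)\ge(1-\epsilon)\Phi_k(G)-D\|G\| .
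\]
\end{Lemma}

\begin{Theorem}\label{th:opt}
If $\Theta_c=\infty$, then $\Delta_c^*=\infty$. Otherwise,
\begin{equation}\label{eq:main}
\Theta_c-4(m^2\Theta_c)^{1/3}\le\Delta_c^*\le\Theta_c+m+\frac1\lambda .
\end{equation}
The nested waiting policy with $\tau=\Theta_c$ meets the upper bound and satisfies $\bar\Delta\le3\Delta_c^*+10m$.
\end{Theorem}

\begin{IEEEproof}
The upper bound is Theorem~\ref{th:ach}. For the lower bound, fix $R<\infty$. Put $H=\bar F\,\mathbf 1_{[0,R)}$ and $K_R=V_{c-1}(H)$.

By Lemma~\ref{lm:freeze}, the first $\min(S_j,R)$ time units of a leader $j$ contribute at least $K_R$ to $\int\delta$ in conditional mean. Apply (\ref{eq:gaps}) to the leaders with $z=\sqrt{1+2K_R}-1$, so that $z+z^2/2=K_R$. Adding the two contributions gives $\E\int_0^{T+R}\delta\ge zT-z^2/2$. By (\ref{eq:dom}), $\Delta_c^*\ge z$. Using Lemma~\ref{lm:value} and letting $R\to\infty$, we get
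\[
(\Delta_c^*+1)^2\ge(1-\epsilon)\Theta_c^2-2\epsilon^{-2}-11 .
\]
This settles the case $\Theta_c=\infty$. Otherwise put $g=\Theta_c^{1/3}$. The lower bound in (\ref{eq:main}) is trivial for $g\le2$. For $g>2$, take $\epsilon=g^{-2}$. The right side becomes
\[
g^6-3g^4-11=(g^3-4g+1)^2+(g^2-4)(5g^2-2g+4)+4,
\]
so $\Delta_c^*\ge g^3-4g$.

Finally, $4g\le g^3/2+9/2$ gives $\Theta_c\le2\Delta_c^*+9$. The AoI is at least the time since the latest arrival, so $\Delta_c^*\ge1/\lambda$. These two facts give the last claim.
\end{IEEEproof}

\subsection{Average Peak AoI}

A small peak AoI forces frequent starts. The preceding proof charges only the leaders, so it leaves open whether a policy can make cheap starts by overlapping its services. The next lemma, proved in Appendix~\ref{app:overlap}, shows that to first order it cannot.

\begin{Lemma}\label{lm:overlap}
Let $m=1$, $0<\epsilon<1/7$, $R<\infty$ and $H=\bar F\,\mathbf 1_{[0,R)}$. For a $c$-server schedule, let $\mathcal B$ be the set of times in $[0,T+R]$ at which some server is busy. Then
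\[
\E\int_{\mathcal B}\delta\,dt+\epsilon\,\E\int_0^{T+R}\delta\,dt\ge\Big((1-\epsilon)^3\Phi_{c-1}(H)-\frac{c^3}{\epsilon^3}\Big)\E[n(T)] .
\]
\end{Lemma}

\begin{Theorem}\label{th:trade}
Let $0<P\le\Theta_c<\infty$, and put $A(P)=\frac12(P+\Theta_c^2/P)$. Every policy with $\bar P\le P$ satisfies
\begin{equation}\label{eq:tradelb}
\bar\Delta\ge\Big(1-7c^{3/4}\sqrt{m/\Theta_c}\Big)A(P).
\end{equation}
If $P\ge8\beta$, the nested waiting policy with $\tau=P-6\beta$ has $\bar P\le P$ and $\bar\Delta\le A(P)/(1-6\beta/P)$.
\end{Theorem}

\begin{IEEEproof}
The second claim follows from Theorem~\ref{th:ach}, since $\tau/2+\beta\le P/2$. For the first, put $\epsilon=c^{3/4}\Theta_c^{-1/2}$. We may assume $\epsilon<1/7$ and $\bar\Delta<\infty$.

Let $T'$ be the time of the last peak in $[0,T]$, or $0$ if there is none. The peaks sum to at least $T'$. Since $(T-T')^2/2\le\int_0^T\Delta$, we have $\E[T']=T-O(\sqrt T)$. There are at most $n(T)$ peaks, so $\bar P\le P$ implies
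\begin{equation}\label{eq:rate}
\liminf_{T\to\infty}\E[n(T)]/T\ge1/P .
\end{equation}

Put $\gamma=1-5\epsilon$. We have $c^3/\epsilon^3=\epsilon\Theta_c^2$ and $(1-\epsilon)^3>1-3\epsilon$. For large $R$, the coefficient of $\E[n(T)]$ in Lemma~\ref{lm:overlap} is therefore at least $\gamma\Theta_c^2/2$. Apply (\ref{eq:gaps}) to all services with $z=(\gamma P-1)^+$, for which $z+z^2/2\le\gamma P^2/2$. The sets $U$ and $\mathcal B$ are disjoint, so
\[
(1+\epsilon)\,\E\int_0^{T+R}\delta\,dt\ge zT-\frac{z^2}{2}+\frac\gamma2\big(\Theta_c^2-P^2\big)\E[n(T)] .
\]
By (\ref{eq:dom}) and (\ref{eq:rate}), $(1+\epsilon)\bar\Delta\ge\gamma A(P)-1$. Now $1\le\epsilon\Theta_c\le\epsilon A(P)$ and $(1-6\epsilon)/(1+\epsilon)\ge1-7\epsilon$, which gives (\ref{eq:tradelb}).
\end{IEEEproof}

For fixed $c$, the ratio of the two bounds in Theorem~\ref{th:trade} tends to one as $P/\beta\to\infty$, uniformly over service distributions with $P\le\Theta_c<\infty$. The lower bounds in (\ref{eq:main}) and (\ref{eq:tradelb}) do not use the Poisson assumption. They also hold when updates are generated at will or future arrivals are known.

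\section{Heavy-Tailed Examples and Discussion}

In this section, we estimate $\Theta_c$ and compare the optimum with zero and deterministic waiting. The two theorems below are proved in Appendices~\ref{app:size} and~\ref{app:bounded}.

\begin{Theorem}\label{th:size}
Let $\mathcal I_c=\int x\bar F(x)^{2-2^{1-c}}dx$ and $q=2^c/(2^c-1)$. There is a finite constant $M_c$, depending only on $c$, such that
\[
\mathcal I_c/8\le\Theta_c^2\le M_c\,\mathcal I_c .
\]
Hence finite average AoI is achievable if and only if $\mathcal I_c<\infty$. Moreover,
\begin{equation}\label{eq:moment}
\Theta_c\le3\,\E[S^q]^{1/q}\le3m\big(\E[S^2]/m^2\big)^{2^{-c}} .
\end{equation}
\end{Theorem}

Each additional server takes a square root of the variability factor in (\ref{eq:moment}). In particular, $2^c\ge\log_2(\E[S^2]/m^2)$ guarantees $\Delta_c^*\le7m+1/\lambda$.

We say that a policy has \emph{waiting bounded by $w$} if, whenever a service ends at a time $d$, some service starts at or after $d$ and at most $w$ after the first arrival following $d$. Work-conserving policies have $w=0$. The schemes of \cite{zou} have $w=\max(\epsilon_I,\epsilon_B)$, where $\epsilon_I,\epsilon_B$ are their waiting periods.

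\begin{Theorem}\label{th:bounded}
Let $L=2c+1$. Every policy with waiting bounded by $w<\infty$ satisfies
\[
\bar\Delta\ge\frac{1}{4L^2}\int\Big(\frac{y\bar F(y)}{4L(\beta+w)}\Big)^{c}dy .
\]
\end{Theorem}

\subsection{Pareto Service Distribution}

Suppose that $x^\alpha\bar F(x)$ stays between two positive constants for large $x$, with $\alpha>1$. By Theorem~\ref{th:size},
\[
\Delta_c^*<\infty\iff\alpha>1+\frac{1}{2^c-1}\iff c>\log_2\frac{\alpha}{\alpha-1}.
\]
By Theorem~\ref{th:bounded}, bounded waiting gives infinite average AoI whenever $\alpha\le1+1/c$, however large $w$ is. The numbers of servers needed for finite average AoI compare as follows.

\begin{center}
\begin{tabular}{l|cccc}
Tail index $\alpha$ & 1.5 & 1.2 & 1.1 & 1.01\\ \hline
Nested waiting (the minimum over all policies) & 2 & 3 & 4 & 7\\
Zero or bounded waiting (at least) & 3 & 6 & 11 & 101
\end{tabular}
\end{center}

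\subsection{Gamma Service Distribution}

Let $S$ have the Gamma distribution with mean $m$ and shape $\nu\le1$, one of the families tested in \cite{zou}. Then $\E[S^2]/m^2=1+1/\nu$ and $\bar F(m/\nu)\ge\nu\int_1^\infty y^{-1}e^{-y}dy\ge\nu/5$. Theorem~\ref{th:size} gives
\[
\frac{m}{20}\,\nu^{-2^{-c}}\le\Theta_c\le3m\,(1+1/\nu)^{2^{-c}} .
\]
Fix $c$, $m$ and $\lambda$, and let $\nu\to0$. The optimal average AoI has order $\nu^{-2^{-c}}$. With zero waiting, or any fixed waiting bound, Theorem~\ref{th:bounded} gives order at least $\nu^{-1}$ for every $c$.

Under a fixed peak constraint $P\ge8\beta$, Theorem~\ref{th:trade} shows that the optimal order is $\nu^{-2^{1-c}}$. For $c\ge2$, this is the unconstrained order with $c-1$ servers. In this family, keeping the peak AoI bounded costs one server.

\section{Conclusions}

In this paper, we characterize waiting before serving for any number of non-preemptive servers with Poisson arrivals and i.i.d.\ service times of finite mean. The number $\Theta_c$ decides whether finite average AoI is possible. When it is large compared with $m+1/\lambda$, it gives the minimum average AoI to first order. For fixed $c$ and peak constraints that are also large on this scale, it gives the tradeoff with average peak AoI as well. Under power tails, waiting that responds to elapsed service times needs exponentially fewer servers than bounded waiting as the tail index approaches one. We leave open the exact optimum when $\Theta_c$ is comparable to $m+1/\lambda$.

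\appendices

\section{Proof of Lemma~\ref{lm:value}}\label{app:value}

We use induction on $k$. The case $k=0$ holds because $V_0=\Phi_0$. Let $k\ge1$. By homogeneity, it suffices to prove $V_k(G)\ge(1-\epsilon)\Phi_k(G)-D$ when $0<\|G\|\le1$.

The weights $n\int_x^{x+1/n}G(y)\mathbf 1_{\{y<n\}}dy$ increase to $G(x)$. Since $V_k$ is monotone and $\Phi_k$ respects increasing limits, we may assume that $G$ is Lipschitz and is positive exactly on a bounded interval $[0,b)$. Put
\[
K(x)=V_{k-1}(G_x\bar F),\qquad\Psi=\int\sqrt{2GK}\,dx .
\]

\subsubsection{Regularity of $K$}
The function $K$ is nonincreasing and vanishes on $[b,\infty)$. Every schedule has $\delta(t)\le t$, and $t\bar F(t)\le1$ by Markov's inequality. Thus, for $x<x'$,
\[
K(x)-K(x')\le\int t\bar F(t)\big(G(x+t)-G(x'+t)\big)dt\le\int_x^{x'}G .
\]
So $K$ is Lipschitz, $K(0)\le1$, and $-K'\le G$ almost everywhere. It follows that
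\[
K(x)^{3/2}\le\frac32\int_x^bG\sqrt K\le\frac32\sqrt{G(x)/2}\;\Psi ,
\]
that is, $K^3\le\frac98\Psi^2G$. Define $h=-KG'/(4G)\ge0$ on $[0,b)$, and $h=0$ afterwards. Then
\begin{equation}\label{eq:h}
\int h\le\frac14\Big(\frac98\Big)^{1/3}\Psi^{2/3}\int_0^bG^{-2/3}(-G')\,dx\le0.8\,\Psi^{2/3}.
\end{equation}

\subsubsection{The cost between leaders}
Fix a $k$-server schedule. Let its leaders occupy $[\sigma_n,d_n)$ for $n\ge1$, and put $\sigma_0=d_0=0$. On $[\sigma_n,\sigma_{n+1})$ let $y(x)=1+(x-d_n)^+$. On $[0,b)$ define
\[
a=\sqrt{2K/G},\qquad f=G\,(a-1)^+,\qquad Q=\Big(\big(\sqrt K-y\sqrt{G/2}\,\big)^+\Big)^2,
\]
and put $f=Q=0$ afterwards. As a function of $(K,G,y)$ with $G>0$ and $y\ge1$, the quantity $Q$ is continuously differentiable, and
\[
\frac{\partial Q}{\partial K}\ge0,\qquad
\frac{\partial Q}{\partial y}=-G(a-y)^+,\qquad
\frac{\partial Q}{\partial G}=-\frac{y(a-y)^+}{2}\ge-\frac{K}{4G}.
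\]
Hence $Q'\le h$ almost everywhere during a leader. On $[d_n,\sigma_{n+1})$ we have $\delta\ge y-1$, and so $Q'\le h-(f-G\delta)$. Since $Q\ge0$, integration gives
\begin{equation}\label{eq:between}
\int_{d_n}^{\sigma_{n+1}}(f-G\delta)\le Q(\sigma_n)+\int_{\sigma_n}^{\sigma_{n+1}}h,\qquad n\ge0 .
\end{equation}

\subsubsection{The cost during leaders}
We have $y(\sigma_n)=1$. For $x\ge\sigma_n$, monotonicity of $G$ and $K$ gives
\[
f(x)\le\max_{0\le g\le G(\sigma_n)}\Big(\sqrt{2gK(\sigma_n)}-\frac g2\Big)=K(\sigma_n)-Q(\sigma_n).
\]
Suppose the $n$th leader is service $j$. Given $\mathcal F_j$, it has mean duration $1$, and by Lemma~\ref{lm:freeze} it contributes at least $K(\sigma_n)$ to $\int G\delta$ in mean. Therefore
\begin{equation}\label{eq:during}
\E\int_{\sigma_n}^{d_n}(f-G\delta)\le-\E\,Q(\sigma_n),\qquad n\ge1 .
\end{equation}
Take expectations in (\ref{eq:between}), add (\ref{eq:during}), and sum over $n$. The sums converge because $\E[n(b)]<\infty$. All terms in $Q$ cancel except $Q(0)\le K(0)\le1$. Since $\int f\ge\Psi-1$, inequality (\ref{eq:h}) yields
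\begin{equation}\label{eq:step}
V_k(G)\ge\Psi-0.8\,\Psi^{2/3}-2\ge\Big(1-\frac\epsilon2\Big)\Psi-\frac D2+1 .
\end{equation}
The last step uses $0.8x^2-\epsilon x^3/2\le\epsilon^{-2}/2$ for $x\ge0$.

\subsubsection{The induction step}
As $m=1$, we have $\|G_x\bar F\|\le G(x)$. The induction hypothesis gives $(1-\epsilon)\Phi_{k-1}(G_x\bar F)\le K(x)+DG(x)$. Multiply by $2G(x)$, take square roots and integrate:
\[
\sqrt{1-\epsilon}\;\Phi_k(G)\le\Psi+\sqrt{2D}\le\Psi+\frac D2+1 .
\]
Insert this in (\ref{eq:step}) and use $1-\epsilon/2\ge\sqrt{1-\epsilon}$. We obtain $V_k(G)\ge(1-\epsilon)\Phi_k(G)-D$.

\section{Proof of Lemma~\ref{lm:overlap}}\label{app:overlap}

We first show that, for $0<p\le1$,
\begin{equation}\label{eq:stretch}
\Phi_k\big(G(p\,\cdot)\big)\le p^{-2}\Phi_k(G).
\end{equation}
For $k=0$ this is an equality. For $k\ge1$, note that $G(px+pv)\bar F(v)\le(G_{px}\bar F)(pv)$. Apply the case $k-1$ under the square root and substitute $x'=px$.

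Put $\theta=1-\epsilon$, $D=\epsilon^{-2}+6$, $n=\E[n(T)]$ and $W=\E\int_0^{T+R}\delta$.

\subsubsection{Disjoint intervals for the services}
For $t_j\le T$, let $\rho_j=\max_{i<j}(t_i+\theta S_i-t_j)^+$, with $\rho_1=0$. The possibly empty intervals
\[
E_j=\big[\,t_j+\rho_j,\ t_j+\theta\min(S_j,R)\big)
\]
are disjoint subsets of $\mathcal B$, and $\rho_j$ is $\mathcal F_j$-measurable. Freeze $j$ and average over $S_j$. The point $t_j+\rho_j+v$ then has weight $H((\rho_j+v)/\theta)$, and this weight has norm at most $1$. Lemmas~\ref{lm:freeze} and~\ref{lm:value}, together with (\ref{eq:stretch}), give
\begin{equation}\label{eq:own}
\E\Big[\int_{E_j}\delta\ \Big|\ \mathcal F_j\Big]\ge\theta^3\Phi_{c-1}(H_{\rho_j/\theta})-D .
\end{equation}
If $c=1$, then $\rho_j=0$ and the lemma follows from $D\le\epsilon^{-3}$.

Let $c\ge2$, and put
\[
\varphi(t)=\sqrt{2H(t)\Phi_{c-2}(H_t\bar F)},\qquad\kappa(s)=\Phi_{c-2}(\bar F_sH).
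\]
Then $\Phi_{c-1}(H_y)=\Phi_{c-1}(H)-\int_0^y\varphi$. Also $\varphi^2\le2\bar F\kappa$, because $H_t\bar F\le\bar F_tH$. Summing (\ref{eq:own}) gives
\begin{equation}\label{eq:loss}
\E\int_{\mathcal B}\delta\ge\big(\theta^3\Phi_{c-1}(H)-D\big)n-\mathcal L,\qquad
\mathcal L=\E\sum_{j\le n(T)}\int_0^{\rho_j/\theta}\varphi .
\end{equation}

\subsubsection{The cost of overlapping pairs}
For $i<j$, let $t_i+s_{ij}$ be the start time of $j$ when $i$ is frozen. The pair $(t_i,s_{ij})$ is independent of $S_i$. In the true run, $j$ starts during $i$ exactly when $S_i>s_{ij}$, and then $t_j=t_i+s_{ij}$. Let $\sum'$ denote the sum over $i<j$ with $t_i+s_{ij}\le T$. Each start overlaps fewer than $c$ earlier services, so
\begin{equation}\label{eq:pairs1}
\E{\sum}'\bar F(s_{ij})\le cn .
\end{equation}

For each pair, consider the times in $[t_j,t_j+R)$ at which both services are in progress. Freeze both and average over $S_i$ and $S_j$. The point $t_i+s_{ij}+v$ then has weight $\bar F(s_{ij}+v)H(v)$. Apply Lemma~\ref{lm:freeze} to the $(c-1)$-server schedule obtained by freezing $i$. Each time belongs to at most $\binom c2$ pairs, so
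\[
\E{\sum}'V_{c-2}(\bar F_{s_{ij}}H)\le\tbinom c2W .
\]
Since $\|\bar F_sH\|\le\bar F(s)$ and $\theta\ge1/2$, Lemma~\ref{lm:value} and (\ref{eq:pairs1}) give
\begin{equation}\label{eq:pairs2}
\E{\sum}'\kappa(s_{ij})\le c^2W+2Dcn .
\end{equation}

\subsubsection{Bounding $\mathcal L$}
If $0\le t<\rho_j/\theta$, then some $i<j$ has $S_i>t+(t_j-t_i)/\theta$. For this $i$ we have $t_j-t_i=s_{ij}$. Hence
\begin{equation}\label{eq:L}
\mathcal L\le\E{\sum}'\int\varphi(t)\bar F(t+s_{ij}/\theta)\,dt .
\end{equation}
For $s,t,v\ge0$ we have $s+\epsilon v\le\max(s/\theta,v)$, because $\theta+\epsilon=1$. Therefore
\[
\bar F(t+s/\theta)\,\bar F(t+v)H(v)\le\bar F(t)\,\bar F(s+\epsilon v)H(\epsilon v).
\]
Apply $\Phi_{c-2}$ in the variable $v$ and use (\ref{eq:stretch}). This gives $\bar F(t+s/\theta)\kappa(t)\le\epsilon^{-2}\bar F(t)\kappa(s)$. Together with $\varphi^2\le2\bar F\kappa$ and $\bar F(t+s/\theta)\le\bar F(s)$, it yields
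\[
\varphi(t)\bar F(t+s/\theta)\le\frac{\bar F(t)}{\epsilon}\sqrt{2\bar F(s)\kappa(s)}
\le\bar F(t)\Big(\frac{\epsilon}{c^2}\kappa(s)+\frac{c^2}{2\epsilon^3}\bar F(s)\Big).
\]
Insert this in (\ref{eq:L}) and use $\int\bar F=1$, (\ref{eq:pairs1}) and (\ref{eq:pairs2}):
\[
\mathcal L\le\epsilon W+\Big(\frac{2D\epsilon}{c}+\frac{c^3}{2\epsilon^3}\Big)n .
\]
For $\epsilon<1/7$ we have $D(1+2\epsilon/c)\le c^3/(2\epsilon^3)$. The lemma now follows from (\ref{eq:loss}).

\section{Proof of Theorem~\ref{th:size}}\label{app:size}

Put $e_k=1-2^{-k}$. Then $1+e_{k-1}=2e_k$, $q=1/e_c$ and $\mathcal I_c=\int x\bar F^{2e_c}$.

\subsubsection{Lower bound}
We claim that $\Phi_k(G)\ge\frac1{16}\int tG\bar F^{e_k}$ for all weights. This is clear for $k=0$. If it holds for $k-1$, restricting the integral to $[0,x]$ gives
\[
\Phi_{k-1}(G_x\bar F)\ge\frac{x^2}{32}\,G(2x)\bar F(2x)^{2e_k}.
\]
Hence $\Phi_k(G)\ge\frac14\int xG(2x)\bar F(2x)^{e_k}dx$, which is the claim for $k$. Taking $k=c-1$ and $G=\bar F$ gives $\Theta_c^2\ge\mathcal I_c/8$.

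\subsubsection{A test for upper bounds}
Let $b_0(t)=t$, let $b_1,\dots,b_{c-1}$ be positive measurable functions on $(0,\infty)$, and let $B\ge1/2$. Suppose that
\begin{equation}\label{eq:test}
\int_0^y\frac{\bar F(t)\,b_{k-1}(t)}{b_k(y-t)}\,dt\le B\,b_k(y)\qquad\text{for }y>0,\ 1\le k<c .
\end{equation}
Then $\Phi_k(G)\le2B\int Gb_k$ for all weights and all $k<c$. This is clear for $k=0$. For the induction step, the Cauchy--Schwarz inequality and Tonelli's theorem give
\[
\Phi_k(G)^2\le2\int Gb_k\cdot\int\frac{\Phi_{k-1}(G_x\bar F)}{b_k(x)}\,dx\le4B^2\Big(\int Gb_k\Big)^2 .
\]
Thus (\ref{eq:test}) implies
\begin{equation}\label{eq:testout}
\Theta_c^2\le4B\int\bar F\,b_{c-1}.
\end{equation}
Put $\gamma_k=1-e_k/e_c$. Then $1+\gamma_{k-1}=q+2\gamma_k$ and $\gamma_{c-1}=q-1$. Also $2^{-c}\le\gamma_k\le1/2$ for $1\le k<c$.

\subsubsection{The moment bound}
Assume $\E[S^q]<\infty$, and scale time so that $\E[S^q]=1$. Take $b_k(t)=t^{\gamma_k}$. Write $\bar F(t)=\E\,\mathbf 1_{\{t<S\}}$ and substitute $t=v\min(S,y)$. The left side of (\ref{eq:test}) is then at most
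\[
\E\big[\min(S,y)^{q+2\gamma_k}\big]\,y^{-\gamma_k}\int_0^1(1-v)^{-1/2}dv\le2y^{\gamma_k}.
\]
So $B=2$ is admissible, and (\ref{eq:testout}) gives $\Theta_c^2\le8/q\le9$. The second inequality in (\ref{eq:moment}) is H\"older's inequality.

\subsubsection{The bound by $\mathcal I_c$}
Assume $\mathcal I_c<\infty$. Put $\zeta=2^{-c}$ and
\[
Y(t)=3\int\min(s/t,t/s)^{\zeta}\,s\bar F(s)^{2e_c}ds .
\]
Restricting to $s\le t$ shows $Y(t)\ge t^2\bar F(t)^{2e_c}$. We also have $\int Y(t)\,dt/t=6\mathcal I_c/\zeta$ and $Y(t)/Y(y)\le\max(t/y,y/t)^\zeta$.

Take $b_k(t)=t^{\gamma_k}Y(t)^{e_k/(2e_c)}$ for $0\le k\le c$. Then $b_c^2=Y$, and $\bar F(t)b_{k-1}(t)\le b_k(t)^2/t$ for $1\le k\le c$. For $t<y$ and $1\le k<c$,
\[
(t/y)^{3/4}\le b_k(t)/b_k(y)\le(t/y)^{\zeta/2}.
\]
Hence (\ref{eq:test}) holds with $B=\int_0^1v^{\zeta-1}(1-v)^{-3/4}dv$. By (\ref{eq:testout}), $\Theta_c^2\le24B\,\mathcal I_c/\zeta$. The finiteness criterion now follows from Theorem~\ref{th:opt}.

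\section{Proof of Theorem~\ref{th:bounded}}\label{app:bounded}

Fix $x>0$. Put $\mu=\beta+w$ and $p=x\bar F(Lx)/(4\mu)$, so that $p\le1$. Call a time window of length $2x$ \emph{marked} if its first half contains no start, or if a service longer than $Lx$ starts in it.

Condition on everything before the window, including the full durations of the services already started. We claim that the window is marked with probability at least $p$. It suffices to prove this given that its first half contains a start. Let $\sigma_1$ be the first such start, and let $\sigma_2,\sigma_3,\dots$ be the start times of the successive leaders defined from it.

By bounded waiting, $\sigma_{n+1}-\sigma_n$ is at most the sum of the $n$th leader's service time, the time from its end to the next arrival, and $w$. This sum has conditional mean $\mu$. For $n\le\lceil x/(2\mu)\rceil$, Markov's inequality shows that $\sigma_n-\sigma_1<x$ with probability at least $1/2$. Independently of this event, the $n$th leader is longer than $Lx$ with probability $\bar F(Lx)$. These joint events are disjoint for different $n$, and each marks the window. Their total probability is at least $p$, as claimed.

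Divide a block of length $Lx$ into $c$ windows and a final interval of length $x$. With probability at least $p^c$, all $c$ windows are marked. In that case, either some window has no start in its first half, or all $c$ servers are busy throughout the final interval. Either way, the block contains an interval of length $x$ without starts, and $\delta\ge x/2$ on its second half. Therefore
\[
\liminf_{T\to\infty}\frac1T\int_0^T\Pr[\delta(t)\ge x/2]\,dt\ge\frac{p^c}{2L}.
\]
Since $\E\,\delta(t)=\frac12\int\Pr[\delta(t)\ge x/2]\,dx$, Fatou's lemma and (\ref{eq:dom}) give $\bar\Delta\ge\frac1{4L}\int p^c\,dx$. The substitution $y=Lx$ completes the proof.

\begin{thebibliography}{99}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{survey} R. D. Yates, Y. Sun, D. R. Brown III, S. K. Kaul, E. Modiano, and S. Ulukus, ``Age of information: An introduction and survey,'' \emph{IEEE J. Sel. Areas Commun.}, 2021.
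\bibitem{costa} M. Costa, M. Codreanu, and A. Ephremides, ``On the age of information in status update systems with packet management,'' \emph{IEEE Trans. Inf. Theory}, 2016.
\bibitem{lazy} R. D. Yates, ``Lazy is timely: Status updates by an energy harvesting source,'' in \emph{Proc. IEEE ISIT}, 2015.
\bibitem{sun} Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, ``Update or wait: How to keep your data fresh,'' \emph{IEEE Trans. Inf. Theory}, 2017.
\bibitem{kam} C. Kam, S. Kompella, G. D. Nguyen, and A. Ephremides, ``Effect of message transmission path diversity on status age,'' \emph{IEEE Trans. Inf. Theory}, 2016.
\bibitem{parallel} R. D. Yates, ``Status updates through networks of parallel servers,'' in \emph{Proc. IEEE ISIT}, 2018.
\bibitem{akar} N. Akar and S. Ulukus, ``Distribution of age of information in the Erlang loss system,'' arXiv:2609.39667, 2026.
\bibitem{talak} R. Talak and E. Modiano, ``Age-delay tradeoffs in queueing systems,'' arXiv:1911.05601, 2019.
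\bibitem{li1} A. Li, Y. \.Ince, and E. Uysal, ``Taming the heavy tail: Age-optimal preemption,'' arXiv:2601.16624, 2026.
\bibitem{li2} A. Li, Y. \.Ince, and E. Uysal, ``Optimal preemption: Guaranteeing information freshness in mean age and beyond,'' arXiv:2611.26378, 2026.
\bibitem{zou} P. Zou, O. Ozel, and S. Subramaniam, ``Waiting before serving: A companion to packet management in status update systems,'' arXiv:1901.02873, 2019.
\bibitem{bedewy} A. M. Bedewy, Y. Sun, and N. B. Shroff, ``Minimizing the age of information through queues,'' \emph{IEEE Trans. Inf. Theory}, 2019.
\bibitem{osuna} E. E. Osuna and G. F. Newell, ``Control strategies for an idealized public transportation system,'' \emph{Transportation Science}, vol. 6, no. 1, 1972.
\bibitem{newell} G. F. Newell, ``Dispatching policies for a transportation route,'' \emph{Transportation Science}, vol. 5, no. 1, 1971.
\bibitem{sw} A. Scheller-Wolf and K. Sigman, ``Delay moments for FIFO GI/GI/$s$ queues,'' \emph{Queueing Systems}, vol. 25, 1997.
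\end{thebibliography}

\end{document}
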